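# Differentially Private Fair Classification with Many Labels and Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to post-process a trained model so that it satisfies statistical parity while the data remain differentially private. For two labels and two groups, Ghoukasian and Asoodeh obtained a parity gap and a utility gap of order $1/\sqrt m+1/(m\varepsilon)$, where $m$ is the size of the smaller group. We first give a purely private algorithm that finds approximate stationary points of convex functions, with error polylogarithmic in the dimension. We then apply it to post-processing with $K$ labels, $G$ groups and an arbitrary bounded cost. The parity gap remains $\tilde O(1/\sqrt m+1/(m\varepsilon))$, with only polylogarithmic dependence on $K$ and $G$. The utility gap drops to any prescribed $\alpha>0$, at a price polylogarithmic in $1/\alpha$. A lower bound shows that the parity gap is optimal up to logarithmic factors. In the original binary setting we attain it up to a constant, with utility gap exactly zero.

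## I. Introduction

A model that makes decisions about people may have to protect its training data and also treat demographic groups alike. Differential privacy (DP) [2] formalizes the first requirement, and statistical parity is a common form of the second. Post-processing combines them conveniently: a model is trained privately, and its predictions are then adjusted using a separate sample.

Ghoukasian and Asoodeh [1] analyzed this approach for two labels and two groups of publicly known sizes. They measure utility by the probability of changing the original predictions. Their main theorem bounds the parity gap by a quantity $r$ of order $1/\sqrt m+1/(m\varepsilon)$. It also shows that the utility is within $\frac52r$ of that of the best equally fair classifier.

For $K$ labels, the post-processing guarantees of [3], [4] grow polynomially in $K$. Xian, Yin and Zhao [3] obtain parity and utility gaps $\tilde O(\sqrt{K/m})$ without privacy. Xian, Li, Kamath and Zhao [4] treat private regression with $K$ output bins, and their bounds force a trade-off between discretization and fairness. Say, Denis and Pinot [5] give an approximately private method for $K$ labels and two groups. Its expected parity violation is $O(\log m/\sqrt m)$, with a constant depending on $K$ and on the noise level. Xue and Yu [6] prove fairness and excess-risk bounds for two labels and two groups, under approximate DP and smoothness assumptions. Yaghini et al. [7] impose rate constraints during private training. Table I compares the closest results.

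**Table I. Post-processing guarantees.** Logarithmic factors and the error of the base model are omitted, and $n$ is the total sample size. References [3] and [4] weight groups by their frequencies, while [1] and this work use fixed weights.

| Reference | Labels, groups | Privacy | Parity gap above target | Utility gap |
|---|---|---|---|---|
| [1] | $2,2$ | pure, public group sizes | $\frac1{\sqrt m}+\frac1{m\varepsilon}$ | $\frac1{\sqrt m}+\frac1{m\varepsilon}$ |
| [3] | $K,G$ | none | $\sqrt{K/m}$ | $\sqrt{K/m}$ |
| [4] | $K$ bins, $G$ | pure | $\sqrt{\frac Km}+\frac{\sqrt K}{m\varepsilon}$ | $\sqrt{\frac{KG}n}+\frac{KG}{n\varepsilon}+\frac1K$ |
| [5] | $K,2$ | approximate | $C_{K,\text{noise}}/\sqrt m$ | – |
| This work | $K,G$ | pure | $\frac1{\sqrt m}+\frac1{m\varepsilon}$ | any $\alpha>0$ |

Our contributions are the following.

- We give an $\varepsilon$-DP algorithm for approximate stationary points of convex functions in which each record has a bounded $\ell_1$ influence on the gradient. Its error is polylogarithmic in the dimension and in the inverse precision (Theorem 2).
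- We use it to obtain the last row of Table I, with no distributional assumption and without public group sizes (Theorem 3). The result also covers the Kolmogorov–Smirnov parity of [4].
- We prove that the parity gap is optimal up to logarithmic factors (Proposition 1). In the setting of [1], we match this bound up to a constant and reduce the utility gap from $\frac52r$ to zero (Proposition 4).

Several ingredients come from earlier work. Dual formulations of parity and their softmax smoothing appear in [5], [8], [9], and Chzhen, Hebiri and Taturyan [9] derive fairness and risk bounds from approximate stationarity of the smoothed dual. Our optimizer draws on the exponential mechanism [10] and its regularized form [11], on iterative localization [12], and on recursive regularization [13]. Under approximate DP, noisy mirror descent already minimizes over an $\ell_1$ ball with logarithmic dependence on the dimension [14]. Sparse gradients in Euclidean geometry are studied in [15]. The step we believe to be new is to sample from a regularized Moreau envelope. One such sample halves the search region in every coordinate at once, under pure DP.

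This paper is theoretical. We have not optimized the constants or the powers of the logarithms.

## II. Notation and Basic Definitions

A record is a pair $(X,A)\in\mathcal X\times[G]$ with law $\mu$, and $\mu_a$ is the law of $X$ given $A=a$. Labels lie in $[K]$, and $G,K\ge2$. A classifier $h$ assigns label $k$ to $(x,a)$ with probability $h(k|x,a)$. For $S\subseteq[K]$, let $h(S|x,a)=\sum_{k\in S}h(k|x,a)$. As in [1], $U\le_\eta V$ means $\mathbb P(U>V)\le\eta$.

The trained model enters through a given cost $c(x,a,k)\in[0,1]$, and utility is measured by
$$R(h)=\sum_{a=1}^G\mathbb E_{\mu_a}\sum_{k=1}^Kh(k|X,a)\,c(X,a,k).$$
For a base classifier $h^*$, the *prediction-change cost* $c(x,a,k)=\mathbb 1[k\ne h^*(x,a)]$ gives the objective of [1]. Other choices cover class-probability scores, squared distance to a regressor, and fixed group weights.

**Definition 1** (Differential privacy [2]). Two datasets are neighbors if they differ in one record, where both $X$ and $A$ may change. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(D)\in E)\le e^\varepsilon\mathbb P(\mathcal M(D')\in E)+\delta$ for all neighbors $D,D'$ and all events $E$. It is $\varepsilon$-DP, or purely private, if $\delta=0$.

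**Definition 2** (Statistical parity). Let $\mathcal S$ be a nonempty family of nonempty subsets of $[K]$, with each label in at most $\omega$ of them. Put
$$q_{a,S}(h)=\mathbb E_{\mu_a}h(S|X,a),\qquad \Delta_{a,b,S}(h)=|q_{a,S}(h)-q_{b,S}(h)|,\qquad \Delta_{SP}(h)=\max_{a,b,\,S\in\mathcal S}\Delta_{a,b,S}(h).$$

In the *standard case*, $\mathcal S$ consists of the $K$ singletons and $\omega=1$. This is the parity gap of [1], [3], [5].

**Definition 3** (Utility benchmark). For a target $\gamma\in[0,1]$ and a classifier $\hat h$, let
$$\mathrm{err}^*_\gamma(\hat h)=\inf\big\{R(h):\ \Delta_{a,b,S}(h)\le\max\{\gamma,\Delta_{a,b,S}(\hat h)\}\ \text{ for all }a,b,S\big\}.$$

The competitors include every classifier with $\Delta_{SP}\le\gamma$, and every classifier that is at least as fair as $\hat h$ in each comparison. In the standard case with $K=G=2$, $\gamma=0$ and the prediction-change cost, this is the benchmark $\mathrm{err}^*$ of [1].

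**Sampling convention.** Our algorithms take an integer $m\ge1$. Let $X_{a,1},\dots,X_{a,m}$ be the features of the first $m$ records of group $a$, padded with a fixed point of $\mathcal X$ if necessary. Passing to a neighboring dataset alters at most two of these $G$ multisets, each by one replacement.

Privacy is proved for all datasets. For accuracy, the records are i.i.d. and independent of $c$, we condition on their group memberships, and we assume each group has at least $m$ records.

The group sizes need not be public. Their minimum $n_{\min}$ has sensitivity one, so an additional budget $\varepsilon$ allows us to take
$$m=\max\big\{1,\lfloor n_{\min}+\mathrm{Lap}(1/\varepsilon)-\log(1/\eta)/\varepsilon\rfloor\big\}.$$
If no group is empty, then $n_{\min}-2\log(1/\eta)/\varepsilon-1\le m\le n_{\min}$ with probability at least $1-\eta$. Throughout, $\varepsilon,\eta,\alpha\in(0,1]$.

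## III. Main Results

Section III-A develops the optimizer, and Section III-B applies it to fair post-processing. All proofs are in the Appendix. We begin with a lower bound, which holds even when a constant utility gap is allowed.

**Proposition 1.** *Consider the standard case with $\mathcal X=\{1,2\}$ and the prediction-change cost for $h^*(x,a)=x$. Let group 1 have exactly $m$ records, and let $t>0$ and $\eta\le1/8$. Suppose that, for every $\mu$, an $\varepsilon$-DP algorithm returns with probability at least $1-\eta$ a classifier satisfying $\Delta_{SP}(\hat h)\le t$ and $R(\hat h)\le\mathrm{err}_0^*(\hat h)+1/10$. Then*
$$t\ge\frac16\min\left\{1,\ \max\left\{\sqrt{\frac{\log(1/(4\eta))}m},\ \frac{\log(1/(4\eta))}{m\varepsilon}\right\}\right\}.$$

### A. Private Stationary Points in High Dimension

Let $H\subseteq\mathbb R^d$ be a linear subspace. Suppose each dataset $D$ defines a convex function $\Phi_D:\mathbb R^d\to\mathbb R$ such that:

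- **(A1)** $\Phi_D$ is $2$-Lipschitz for $\|\cdot\|_1$, and $\Phi_D(0)-\inf_H\Phi_D\le M$.
- **(A2)** For neighbors $D,D'$, the function $\Phi_D-\Phi_{D'}$ is $\sigma$-Lipschitz for $\|\cdot\|_\infty$.

Given a precision $\zeta\in(0,M)$, set
$$T=\Big\lceil\log_2\frac M\zeta\Big\rceil,\qquad J=\Big\lceil\log_2\Big(d\Big(\frac2\sigma+8T\Big)\Big)\Big\rceil,\qquad N=TJ,\qquad \tau=\frac{32\sigma N}{\varepsilon}\log\frac{2dN}\eta.$$
The inner loop of Algorithm 1 approximately minimizes a regularized objective over an $\ell_1$ ball by repeatedly halving an enclosing cube. The outer loop recenters the regularizer and halves the remaining error.

---

**Algorithm 1: Private Stationary Point**

**Input:** $\Phi_D$, $H$ and parameters $M,\sigma,\zeta,\varepsilon,\eta$. **Output:** a point of $H$.

1. Set $\lambda_0=0$. For $t=1,\dots,T$, perform steps 2–4.
2. Set $s_t=8J\tau t$ and $\rho=M2^{1-t}/(8J\tau)$. Set $y=\lambda_{t-1}$, $r=\rho$, and
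$$\Psi(v)=\Phi_D(v)+s_t\|v-\lambda_{t-1}\|_1,\qquad \mathcal C=\{v\in H:\|v-\lambda_{t-1}\|_1\le\rho\}.$$
3. Repeat the following $J$ times.
   - Draw $z\in[-r,r]^d$ with density proportional to $\exp\big(-\frac{\varepsilon}{2N\sigma r}V(z)\big)$, where
   $$V(z)=\frac\tau{2r}\|z\|_2^2+\min_{v\in\mathcal C}\Big\{\Psi(v)+\frac\tau{2r}\|v-y-z\|_2^2\Big\}.$$
   - Update $y\leftarrow y+2z$, then $r\leftarrow r/2$, then $\mathcal C\leftarrow\mathcal C\cap(y+[-r,r]^d)$. If $\mathcal C$ is empty, stop and return $0$.
4. Let $\lambda_t$ be the point of $\mathcal C$ of least Euclidean norm.
5. Return $\lambda_T$.

---

**Theorem 2.** *Under (A1) and (A2), Algorithm 1 is $\varepsilon$-DP. With probability at least $1-\eta$, its output $\lambda$ satisfies*
$$\Phi_D(\lambda)\le\Phi_D(v)+s\|v-\lambda\|_1+\zeta\quad\text{for all }v\in H,\qquad\text{where } s=\frac{256\,\sigma N^2}{\varepsilon}\log\frac{2dN}\eta.\tag{1}$$

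The algorithm draws at most $N$ samples from log-concave densities on cubes. At a constant-factor cost in $s$, it can be implemented by solving polynomially many convex programs in $d$ variables, which we treat as exact operations. The Appendix gives the details.

### B. Fair Post-Processing With Many Labels and Groups

Let $d=G|\mathcal S|$, and index the coordinates of $\mathbb R^d$ by pairs $(a,S)$. Define
$$H=\Big\{\lambda:\sum_a\lambda_{a,S}=0\text{ for all }S\in\mathcal S\Big\},\qquad \beta=\frac{\alpha}{d(2+\log K)}.$$
A vector $\lambda$ adjusts the cost of label $k$ to $\pi_\lambda(x,a,k)=c(x,a,k)+\sum_{S\ni k}\lambda_{a,S}$. It determines a classifier and a potential:
$$h_\lambda(k|x,a)=\frac{e^{-\pi_\lambda(x,a,k)/\beta}}{\sum_je^{-\pi_\lambda(x,a,j)/\beta}},\qquad f_{x,a}(\lambda)=\beta\log\sum_je^{-\pi_\lambda(x,a,j)/\beta}.$$
Finally, put
$$\ell=\log\frac{dKm}\alpha,\qquad\Lambda=\omega\,\ell^4\log\frac{d\ell}\eta.$$

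Algorithm 2 aims at a parity level slightly above $\gamma$. This margin keeps it from paying for more correction than the population requires. The absolute constant $C_0$ below comes from the VC inequality stated in the Appendix.

---

**Algorithm 2: Private and Fair Classifier**

**Input:** cost $c$, dataset $D$ and parameters $m,\gamma,\alpha,\varepsilon,\eta$. **Output:** a classifier $\hat h$.

1. Set $\varepsilon'=\min\{\varepsilon,\sqrt{\Lambda/m}\}$ and $g=2\varepsilon'+\sqrt{\log(4d/\eta)/(2m)}$.
2. In the standard case, if $K+\log(G/\eta)<\Lambda$, instead set $\varepsilon'=\varepsilon$ and $g=C_0\sqrt{K/m}+\sqrt{\log(2d/\eta)/(2m)}$.
3. Let $s$ be given by (1) for $M=2G$, $\sigma=4\omega/m$, $\zeta=\beta/m^2$, privacy parameter $\varepsilon'$ and failure probability $\eta/2$. Set $\xi=3s+2g$. If $\xi\ge1$, return $h_\lambda$ with $\lambda=0$.
4. Run Algorithm 1 with these parameters on
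$$\Phi_D(\lambda)=\frac1m\sum_{a=1}^G\sum_{i=1}^mf_{X_{a,i},a}(\lambda)+\frac{\gamma+\xi}2\|\lambda\|_1.$$
5. Return $\hat h=h_\lambda$, where $\lambda$ is the resulting point.

---

**Theorem 3.** *There is an absolute constant $C$ such that, for every distribution and every cost, Algorithm 2 has the following properties.*

- *(Privacy guarantee) It is $\varepsilon$-DP. If $c$ was produced by an $(\varepsilon,\delta)$-DP algorithm on a disjoint dataset, the whole pipeline is $(\varepsilon,\delta)$-DP.*
- *(Fairness guarantee)*
$$\Delta_{SP}(\hat h)\le_\eta\gamma+C\left(\sqrt{\frac\Lambda m}+\frac\Lambda{m\varepsilon}\right).$$
*In the standard case, the $\Lambda$ under the square root may be replaced by $\min\{\Lambda,\ K+\log(G/\eta)\}$.*
- *(Utility guarantee)*
$$R(\hat h)\le_\eta\mathrm{err}^*_\gamma(\hat h)+\alpha.$$

*The last two guarantees hold on a common event of probability at least $1-\eta$.*

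In the standard case, $\Lambda$ is polylogarithmic in $K$, $G$, $m$, $1/\alpha$ and $1/\eta$. Proposition 1 therefore shows that the fairness guarantee for $\gamma=0$ is optimal up to logarithmic factors. The utility guarantee concerns the population cost, yet it contains neither a sampling term nor a privacy term. For example, a utility gap of $m^{-10}$ costs only a constant factor more in the fairness bound than a utility gap of $1$. Since utility is measured by $c$, any error of the base model relative to the true labels is a separate matter.

The theorem also applies to regression. Let the labels be $K$ ordered bins, with $K$ a power of two, and let $\mathcal S$ be the dyadic intervals. Then $|\mathcal S|<2K$ and $\omega=1+\log_2K$. Every initial segment of $[K]$ is a disjoint union of at most $\log_2K$ dyadic intervals. For $\gamma=0$, the Kolmogorov–Smirnov distance between the output laws of any two groups is thus $\tilde O(1/\sqrt m+1/(m\varepsilon))$. The cost is at most $\alpha$ above that of the best exactly fair predictor on the bins. This removes the factor $\sqrt K$ from the fairness bound of [4], so a grid with $K\approx m$ bins costs only logarithmic factors.

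In the binary setting of [1], Theorem 3 has extra logarithms in its privacy term. A direct use of the same margin removes them and allows $\alpha=0$. For this statement, label both the groups and the predictions by $\{0,1\}$, use the prediction-change cost, and let $p_a=\mathbb P_{\mu_a}(h^*(X,a)=1)$.

**Proposition 4.** *Let $\tilde p_0,\tilde p_1\in[0,1]$ be estimates with $|\tilde p_0-p_0|+|\tilde p_1-p_1|\le_\eta r$, and name the groups so that $\tilde p_0\ge\tilde p_1$. Put $t=\max\{0,\tilde p_0-\tilde p_1-r\}$. Let $\hat h$ agree with $h^*$, except that, if $t>0$, each prediction $1$ in group $0$ is changed to $0$ with probability $t/\tilde p_0$. Then, with probability at least $1-\eta$,*
$$\Delta_{SP}(\hat h)\le2r\qquad\text{and}\qquad R(\hat h)=\mathrm{err}_0^*(\hat h).$$

The private estimates of [1] satisfy the hypothesis with $r$ equal to the parity bound proved there. Doubling that bound therefore eliminates the utility gap $\frac52r$.

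With private group sizes, take the two empirical rates on $X_{a,1},\dots,X_{a,m}$, whose joint $\ell_1$ sensitivity is $2/m$. Add independent $\mathrm{Lap}(2/(m\varepsilon))$ noise to each and clip to $[0,1]$. This is $\varepsilon$-DP, and the Hoeffding and Laplace tail bounds give
$$r=\sqrt{\frac{2\log(8/\eta)}m}+\frac{4\log(4/\eta)}{m\varepsilon}.$$
For $\eta\le1/8$, this matches Proposition 1 up to an absolute constant.

## Appendix

### Proof of Proposition 1

We may assume $t\le1/6$. Put $\nu=3t$. Under $\mu$, let every $\mu_a$ be uniform on $\{1,2\}$. Let $\mu'$ differ only in that $\mu_1'(1)=\frac12+\nu$. Write $P$ and $P'$ for the corresponding laws of the output.

Under $\mu$, the classifier $h^*$ is exactly fair and has cost zero, so $\mathrm{err}_0^*=0$. Let $E$ be the set of classifiers with $\Delta_{SP}\le t$ and $R\le1/10$ under $\mu$. Then $P(E)\ge1-\eta$.

For $h\in E$, the cost in group 1 gives
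$$\tfrac12\big(1-h(1|1,1)+h(1|2,1)\big)\le\tfrac1{10},$$
so $h(1|1,1)-h(1|2,1)\ge0.8$. Passing to $\mu'$ raises $q_{1,\{1\}}(h)$ by at least $0.8\nu=2.4t$ and leaves group 2 unchanged. The parity gap of $h$ under $\mu'$ is therefore at least $1.4t$. Hence $P'(E)\le\eta$.

The Bretagnolle–Huber inequality [16, Theorem 14.2] states that $P(E^c)+P'(E)\ge\frac12e^{-\mathrm{KL}(P'\|P)}$. By data processing,
$$\mathrm{KL}(P'\|P)\le m\,\chi^2(\mu_1'\|\mu_1)=4m\nu^2.$$
Thus $36mt^2\ge\log(1/(4\eta))$.

For the privacy term, change the laws of the $m$ records from $\mu_1'$ to $\mu_1$ one at a time. With the other records fixed, the probabilities of $E$ for the two values of one record are within a factor $e^\varepsilon$. Each change therefore multiplies the probability of $E$ by at most $1+\nu(e^\varepsilon-1)\le e^{2\nu\varepsilon}$. Hence $1-\eta\le e^{6mt\varepsilon}\eta$, which gives $6mt\varepsilon\ge\log(1/(4\eta))$. ∎

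### Proof of Theorem 2

Consider one draw in step 3, conditional on all earlier draws. These determine $\lambda_{t-1}$, $y$, $r$ and the nonempty compact convex set $\mathcal C\subseteq y+[-r,r]^d$. Write
$$\kappa=\frac\tau r,\qquad\theta=\frac{\varepsilon}{2N\sigma r},\qquad\text{so that}\qquad\theta\kappa r^2=16\log\frac{2dN}\eta.\tag{2}$$

**Step 1: Privacy.** Let $D,D'$ be neighbors. By (A2), on $\mathcal C$ the difference $\Psi_D-\Psi_{D'}$ is within $\sigma r$ of the constant $\Phi_D(y)-\Phi_{D'}(y)$. Hence $V_D-V_{D'}$ is everywhere within $\sigma r$ of the same constant. The two normalized densities have ratio at most $e^{2\theta\sigma r}=e^{\varepsilon/N}$.

There are at most $N$ draws, so the joint densities of the sequence of draws have pointwise ratio at most $e^\varepsilon$. The output is a function of that sequence.

**Step 2: One draw locates a minimizer in every coordinate.** For $z\in\mathbb R^d$, let $v(z)$ be the unique minimizer in the definition of $V(z)$. Put
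$$u(z)=v(z)-y,\qquad W(z)=2z-u(z).$$
Using $v(z)$ as a candidate minimizer at $z-we_j$ gives, for every real $w$,
$$V(z-we_j)\le V(z)-\kappa wW_j(z)+\kappa w^2.\tag{3}$$

Suppose first that $z$ has density proportional to $e^{-\theta V}$ on all of $\mathbb R^d$. This function is integrable because $V(z)\ge\frac\kappa2\|z\|_2^2+\min_{\mathcal C}\Psi$. We use a known translation argument for gradients of smooth potentials (see, e.g., [17]). Since $\int e^{-\theta V(z-we_j)}dz=\int e^{-\theta V(z)}dz$, inequality (3) implies
$$\mathbb E\,e^{\theta\kappa wW_j}\le e^{\theta\kappa w^2}.$$
Markov's inequality with $w=\pm r/4$, a union bound and (2) give
$$\mathbb P\big(\|W\|_\infty>r/2\big)\le2d\,e^{-\theta\kappa r^2/16}=\eta/N.$$

Call the draw *successful* if $\|W\|_\infty\le r/2$. We have $\|u\|_\infty\le r$, $z=(u+W)/2$ and $u-z=(u-W)/2$. Success therefore implies
$$\|z\|_\infty\le3r/4,\qquad\|u-z\|_\infty\le3r/4.\tag{4}$$
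In particular, the success event lies inside $[-r,r]^d$, and restricting the density to this cube can only increase its probability. All draws of the algorithm are thus successful with probability at least $1-\eta$. Assume this from now on.

**Step 3: The inner loop.** After a successful draw, $\|v(z)-(y+2z)\|_\infty\le r/2$. So $v(z)$ belongs to the updated set, which is therefore nonempty.

Let $v'$ be any point of $\mathcal C$ before the update. First-order optimality of $v(z)$, together with (4) and $\|v'-v(z)\|_1\le2\rho$, gives
$$\Psi(v(z))\le\Psi(v')+\kappa\langle u-z,\ v'-v(z)\rangle\le\Psi(v')+2\tau\rho.$$
Each update thus increases $\min_{\mathcal C}\Psi$ by at most $2\tau\rho$.

After $J$ updates, $\mathcal C$ has $\ell_1$ diameter at most $2d\rho2^{-J}$. Since $\tau\ge\sigma$, the $\ell_1$ Lipschitz constant of $\Psi$ is at most
$$2+8TJ\tau\le J\tau(2/\sigma+8T).$$
By the choice of $J$, the function $\Psi$ varies by at most $2J\tau\rho$ on the final set. Let $\mathcal C_0$ be the ball defined in step 2 of the algorithm. We have shown that
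$$\Psi(\lambda_t)\le\min_{\mathcal C_0}\Psi+4J\tau\rho=\min_{\mathcal C_0}\Psi+M2^{-t}.\tag{5}$$

**Step 4: The outer loop.** With $s_0=0$, we prove by induction that
$$\Phi_D(\lambda_t)\le\Phi_D(v)+s_t\|v-\lambda_t\|_1+M2^{-t}\qquad\text{for all }v\in H.\tag{6}$$
For $t=0$ this is (A1). Assume it for $t-1$. For $v\in H\setminus\mathcal C_0$,
$$\Psi(v)\ge\Phi_D(\lambda_{t-1})-M2^{1-t}+8J\tau\|v-\lambda_{t-1}\|_1>\Phi_D(\lambda_{t-1})=\Psi(\lambda_{t-1}).$$
Hence $\min_{\mathcal C_0}\Psi=\inf_H\Psi$. By (5), every $v\in H$ satisfies
$$\Phi_D(\lambda_t)\le\Phi_D(v)+s_t\big(\|v-\lambda_{t-1}\|_1-\|\lambda_t-\lambda_{t-1}\|_1\big)+M2^{-t}.$$
The triangle inequality gives (6). Taking $t=T$ proves (1), because $s_T=8N\tau=s$ and $M2^{-T}\le\zeta$. ∎

**Implementation.** The function $V$ is a quadratic plus a Moreau envelope, so it is convex, with gradient $\kappa W$. On the cube, $\|W\|_\infty\le3r$. By (2), $\theta V$ is $48\sqrt d\log(2dN/\eta)$-Lipschitz in the Euclidean norm as a function of $z/r\in[-1,1]^d$.

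For a convex $L$-Lipschitz function $f$ on $[-1,1]^d$, [18, Theorem 2.1] gives a sampler whose density is within a factor $e^{\pm\varepsilon_0}$ of the normalized density $e^{-f}$. It uses $\mathrm{poly}(d,L,\log(1/\varepsilon_0))$ evaluations of $f$. With $\varepsilon_0=\varepsilon/N$, this at most triples both the privacy loss and the failure probability. It therefore suffices to start from $\varepsilon/3$ and $\eta/3$. Each evaluation of $V$ is a convex program in $d$ variables.

### Proof of Theorem 3

**Step 1: The hypotheses of Theorem 2, and privacy.** If $\xi\ge1$, the output does not use $D$, so suppose $\xi<1$. The function $f_{x,a}$ is convex and depends only on the coordinates of group $a$. Moreover,
$$\frac{\partial f_{x,a}}{\partial\lambda_{a,S}}=-h_\lambda(S|x,a),\qquad\frac{\partial^2f_{x,a}}{\partial\lambda_{a,S}^2}=\frac{h_\lambda(S|x,a)\big(1-h_\lambda(S|x,a)\big)}\beta\le\frac1{4\beta}.\tag{7}$$

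Since $\gamma+\xi\le2$, the function $\Phi_D$ is $2$-Lipschitz for $\|\cdot\|_1$. Also $\Phi_D(0)\le G\beta\log K\le G$. Keeping only label 1 in the sum defining $f_{x,a}$ gives $f_{x,a}(\lambda)\ge-1-\sum_{S\ni1}\lambda_{a,S}$. Summing over groups shows that $\Phi_D\ge-G$ on $H$. This proves (A1) with $M=2G$.

By (7), $\|\nabla f_{x,a}\|_1=\sum_Sh_\lambda(S|x,a)\le\omega$. For neighbors, $\Phi_D-\Phi_{D'}$ is a sum of at most four terms $\pm f_{x,a}/m$. This proves (A2) with $\sigma=4\omega/m$. By Theorem 2, the algorithm is $\varepsilon'$-DP, and $\varepsilon'\le\varepsilon$.

The claim about the pipeline is parallel composition, as also used in [5]. If the changed record is in the training set, Algorithm 2 only post-processes $c$. Otherwise the law of $c$ is unchanged, and we condition on $c$.

**Step 2: A Lagrangian inequality.** The vector $h_\lambda(\cdot|x,a)$ minimizes $\sum_kp_k\pi_\lambda(x,a,k)+\beta\sum_kp_k\log p_k$ over probability vectors $p$. Entropy lies in $[0,\log K]$. Taking expectations and summing over groups gives, for every $\lambda$ and every classifier $h$,
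$$R(h_\lambda)\le R(h)+\langle\lambda,\ q(h)-q(h_\lambda)\rangle+G\beta\log K.\tag{8}$$

We will prove the utility guarantee together with
$$\Delta_{SP}(\hat h)\le\gamma+2\xi.\tag{9}$$
If $\xi\ge1$, then (9) is trivial and the utility guarantee follows from (8) with $\lambda=0$. In Steps 3–5, assume $\xi<1$ and let $\lambda$ be the output of Algorithm 1.

**Step 3: Generalization.** Write $q_{a,S}=q_{a,S}(h_\lambda)$ and $\hat q_{a,S}=\frac1m\sum_ih_\lambda(S|X_{a,i},a)$. We claim that, with probability at least $1-\eta/2$,
$$|\hat q_{a,S}-q_{a,S}|\le g\qquad\text{for all }a,S.\tag{10}$$
It suffices to bound the failure probability by $\eta/(2d)$ for each pair $(a,S)$.

*Parameters from step 1 of Algorithm 2.* We reproduce the argument that privacy implies generalization [19], [20]. Condition on all records other than the $m$ selected records of group $a$. Let $o$ be the sequence of draws of Algorithm 1, and let $p(o|D)$ be its density.

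Given $o$ and $X_{a,1},\dots,X_{a,i-1}$, the law of $X_{a,i}$ has a density with respect to $\mu_a$. By Bayes' rule, this density is proportional to $p(o|D)$ averaged over $X_{a,i+1},\dots,X_{a,m}$. Any two of its values are within a factor $e^{\varepsilon'}$, so it lies in $[e^{-\varepsilon'},e^{\varepsilon'}]$.

Since $o$ determines $\lambda$, the conditional mean of $h_\lambda(S|X_{a,i},a)\in[0,1]$ is within $e^{\varepsilon'}-1\le2\varepsilon'$ of $q_{a,S}$. The Azuma–Hoeffding inequality, applied conditionally on $o$, gives
$$\mathbb P\big(|\hat q_{a,S}-q_{a,S}|>2\varepsilon'+w\big)\le2e^{-2mw^2}.$$
Take $w=\sqrt{\log(4d/\eta)/(2m)}$.

*Parameters from step 2 of Algorithm 2.* We use the VC inequality [21, Theorem 8.3.23]. For a class of sets of VC dimension $v\ge1$, it bounds the expected supremum of the absolute difference between empirical and true probabilities, on $m$ i.i.d. points, by $C_0\sqrt{v/m}$.

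Let $Z_1,\dots,Z_K$ be independent standard Gumbel variables. Then $h_\lambda(k|x,a)$ is the probability that
$$c(x,a,k)-c(x,a,j)-\beta(Z_k-Z_j)\le\lambda_{a,\{j\}}-\lambda_{a,\{k\}}\qquad\text{for all }j\ne k.$$
This says that a vector in $\mathbb R^{K-1}$, which does not depend on $\lambda$, lies in a lower orthant determined by $\lambda$. Lower orthants in $\mathbb R^{K-1}$ have VC dimension $K-1$.

Attach an independent Gumbel vector to each record. Jensen's inequality and the VC inequality give
$$\mathbb E\sup_\lambda|\hat q_{a,\{k\}}-q_{a,\{k\}}|\le C_0\sqrt{K/m}.$$
One record changes the supremum by at most $1/m$. By McDiarmid's inequality, the supremum exceeds $g$ with probability at most $\eta/(2d)$. This proves (10).

From now on assume (1) and (10), which hold together with probability at least $1-\eta$.

**Step 4: Fairness.** Let $t=\beta/m$. Fix $S$ and $a\ne b$, and put $e=e_{a,S}-e_{b,S}$. Let $F$ be the part of $\Phi_D$ without the $\ell_1$ term. By (7),
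$$F(\lambda\pm te)\le F(\lambda)\mp t(\hat q_{a,S}-\hat q_{b,S})+\frac{t^2}{4\beta}.$$
Note also that $t/(4\beta)+\zeta/t=5/(4m)\le s$.

Apply (1) with $v=\lambda+te\in H$. The $\ell_1$ term increases by at most $(\gamma+\xi)t$, and $\|v-\lambda\|_1=2t$. Dividing by $t$ gives
$$\hat q_{a,S}-\hat q_{b,S}\le\gamma+\xi+3s.$$
By (10), $q_{a,S}-q_{b,S}\le\gamma+\xi+3s+2g=\gamma+2\xi$. This proves (9).

**Step 5: Utility.** Call $(a,b,S)$ *active* if $\lambda_{a,S}\ge t$ and $\lambda_{b,S}\le-t$. For an active triple, apply (1) with $v=\lambda-te$. The $\ell_1$ term now decreases by exactly $(\gamma+\xi)t$, so $\hat q_{a,S}-\hat q_{b,S}\ge\gamma+\xi-3s$. By (10),
$$q_{a,S}-q_{b,S}\ge\gamma\ge0\qquad\text{for every active triple.}\tag{11}$$

Let $h$ be any competitor in Definition 3, and put $y_{a,S}=q_{a,S}(h)-q_{a,S}\in[-1,1]$. For an active triple, (11) gives
$$y_{a,S}-y_{b,S}\le\max\{\gamma,|q_{a,S}-q_{b,S}|\}-(q_{a,S}-q_{b,S})=0.\tag{12}$$

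Fix $S$ such that the $\lambda_{a,S}$ are not all zero. Since $\lambda\in H$, their positive and negative parts have the same sum $Q=\sum_a\lambda_{a,S}^+=\sum_b\lambda_{b,S}^->0$. With $w_{ab}=\lambda_{a,S}^+\lambda_{b,S}^-/Q$, we have
$$\sum_a\lambda_{a,S}\,y_{a,S}=\sum_{a,b}w_{ab}\,(y_{a,S}-y_{b,S}).$$
Active triples contribute at most zero, by (12). Every other pair of positive weight has $0<\lambda_{a,S}<t$ or $-t<\lambda_{b,S}<0$. The row and column sums of $w$ are $\lambda^+_{a,S}$ and $\lambda^-_{b,S}$, so these pairs have total weight at most $Gt$. They contribute at most $2Gt$.

Summing over $S$ gives $\langle\lambda,y\rangle\le2dt\le2d\beta$. By (8),
$$R(h_\lambda)\le R(h)+2d\beta+G\beta\log K\le R(h)+\alpha.$$
Taking the infimum over $h$ proves the utility guarantee.

**Step 6: The size of $\xi$.** For the parameters of Algorithm 2, both $T$ and $J$ are $O(\ell)$. Hence $N=O(\ell^2)$ and $s=O(\Lambda/(m\varepsilon'))$.

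With the parameters from step 1 of the algorithm,
$$s=O\big(\Lambda/(m\varepsilon)+\sqrt{\Lambda/m}\big),\qquad g=O\big(\sqrt{\Lambda/m}\big).$$
With the parameters from step 2,
$$s=O\big(\Lambda/(m\varepsilon)\big),\qquad g=O\big(\sqrt{(K+\log(G/\eta))/m}\big).$$
Substituting $\xi=3s+2g$ into (9) completes the proof. ∎

### Proof of Proposition 4

Work on the event $|\tilde p_0-p_0|+|\tilde p_1-p_1|\le r$. If $t=0$, then $\hat h=h^*$. Its cost is zero, which is optimal, and its parity gap is at most $(\tilde p_0-\tilde p_1)+r\le2r$.

Suppose $t>0$, so that $0<t\le\tilde p_0$. The positive rate in group $0$ becomes $q_0=p_0(1-t/\tilde p_0)$, and
$$q_0-p_1=r+(p_0-\tilde p_0)\Big(1-\frac t{\tilde p_0}\Big)+(\tilde p_1-p_1)\in[0,2r].$$
Thus $\Delta_{SP}(\hat h)=q_0-p_1\le2r$, and
$$R(\hat h)=p_0-q_0=p_0-p_1-\Delta_{SP}(\hat h).$$

Now let $h$ have positive rates $q_0',q_1'$ and satisfy $\Delta_{SP}(h)\le\Delta_{SP}(\hat h)$. As in [1, Proposition 1], the triangle inequality gives
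$$R(h)\ge|p_0-q_0'|+|p_1-q_1'|\ge p_0-p_1-\Delta_{SP}(h)\ge R(\hat h).$$
Since $\hat h$ is itself a competitor, $R(\hat h)=\mathrm{err}_0^*(\hat h)$. ∎
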